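\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algorithm}
\usepackage{algorithmic}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\UBD}{\mathit{UBD}}

\begin{document}

\title{Convex mixed integer nonlinear programming problems: outer approximation with an iteration bound independent of the range of the integer variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we consider convex, possibly non-differentiable, mixed-integer nonlinear programs (MINLPs) with $p$ integer variables. Wei and Ali proved that outer approximation terminates finitely if Slater's condition holds for the feasible subproblems and the set $Y$ of integer assignments is finite. We keep the first hypothesis and remove the second, letting $Y$ be the set of integer points of any rational polyhedron. We construct an outer approximation algorithm that finds the exact optimal value, attained or not, after $O(2^p\,p\log(2p))$ continuous convex subproblems. The bound depends on $p$ alone, and it also bounds the number of cuts generated for each nonlinear function. Since $2^p$ cuts can be necessary, this number is optimal up to a factor $O(p\log(2p))$. The subproblems optimize over a simplex in a lattice subspace. With subproblems that only fix the integer variables, no bound in terms of $p$ is possible.
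\end{abstract}

\section{Introduction}

Decomposition methods solve a convex mixed-integer nonlinear program (MINLP) through a sequence of continuous convex problems, and it is natural to ask how long this sequence has to be. Let $f,g_i:\R^n\times\R^p\to\R$ $(i=1,\dots,m)$ be convex functions, where $p\ge1$, and let $X\subset\R^n$ be a nonempty compact convex set. Let $Y:=\{y\in\Z^p: Ay\le b\}$ be nonempty, with $A$ and $b$ integral. The problem is
\begin{equation}\label{P}
{\rm (P)}\ \left\{
\begin{array}{ll}
\mathop{\rm minimize}\limits_{x,\,y} & f(x,y)\\
{\rm subject\ to} & g_i(x,y)\le 0,\quad i=1,\dots,m,\\
& x\in X,\ y\in Y.
\end{array}\right.
\end{equation}
The set $Y$ may be infinite, and $Y=\Z^p$ is allowed. We write $v^*\in[-\infty,+\infty]$ for the infimum in (P).

Outer approximation was introduced by Duran and Grossmann \cite{DG} and developed for smooth convex problems by Fletcher and Leyffer \cite{FL} and Bonami et al.\ \cite{Bon}. Nonsmooth versions are due to Eronen, M\"akel\"a and Westerlund \cite{EMW}, Wei and Ali \cite{WA}, and Delfino and de Oliveira \cite{DO}. Our starting point is \cite[Theorem 3.6]{WA}: if $Y$ is finite and Slater's condition holds for each $y\in Y$ with a feasible subproblem, then the method ends after finitely many steps. Lubin et al.\ \cite{LYBV} obtained the cuts from conic dual solutions. In 2026, Wei, Liu and Zeng \cite{WLZ} strengthened the cuts, and Tamm and Kronqvist \cite{TK} weakened the constraint qualification for smooth problems. The convergence theorems in \cite{WA,WLZ,TK} all require a finite $Y$. The proofs in \cite{WA,WLZ} show that no assignment is repeated, which gives the bound $|Y|$.

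Better bounds are known from oracle complexity. For minimizing a convex function over $Y=\{0,\dots,R-1\}^p$, Basu and Oertel \cite{BO} proved that $O(p\,2^p\log R)$ cuts at centerpoints suffice. They also proved that every cutting plane method that evaluates the function and a subgradient at points of $Y$ needs $2^{p-1}(\lfloor\log_2R\rfloor+1)$ evaluations in the worst case \cite[Theorem 11]{BO}. See \cite{Ba,BJKM} for mixed-integer extensions. Hence the range $R$ cannot be removed from the bound as long as each subproblem fixes $y$. On the other hand, under suitable hypotheses optimality can be certified by a lattice-free polyhedron with at most $2^p$ facets, whatever the range \cite{BOW,BCCWW}. Paat, Schl\"oter and Speakman \cite{PSS} gave a finite procedure that constructs such a certificate in dimension two.

We show that a certificate of nearly this size can be found by outer approximation, with no dependence on the range. Under the Slater condition of \cite{WA}, our algorithm determines $v^*$ after at most
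\begin{equation}\label{bound}
15\cdot2^p\Lambda,\qquad\mbox{where}\quad \Lambda:=1+\min\{\ln|Y|,\ 20\,p\ln(2p)\},
\end{equation}
convex subproblems (Theorem \ref{main}). Each subproblem involves at most $p+1$ copies of the variables $(x,y)$, and \eqref{bound} remains valid if every copy is counted separately. To our knowledge, no bound depending only on $p$ was previously known for an outer approximation method. As in \cite{WA}, subproblems are solved exactly. As in \cite{BO}, we do not count the work of choosing the next subproblem from the cuts already known.

Several ingredients are classical. The use of lattice width goes back to Lenstra \cite{Le}, the parity argument is the one behind Doignon's theorem \cite{Do}, and cutting at a deep point is the idea of \cite{BO}. The new ingredients are a subproblem that makes any search over objective values unnecessary, and a way of applying the parity argument to whole lattice subspaces instead of branching over them.

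Section 2 collects the tools on lattice width and affine minorants. Section 3 describes the subproblems and the algorithm, states the convergence theorem and gives two examples. Section 4 concludes, and Section 5 is an Appendix with the proofs of the theorems.

\section{Preliminaries}

A \emph{convex body} is a compact convex set with nonempty interior. For a nonempty set $K$ and a vector $\xi$, put
$$w(K,\xi):=\sup\{\langle\xi,y-y'\rangle: y,y'\in K\}.$$
We use three classical results, all of which can be found in \cite{Bar}.

\begin{itemize}
\item[(F1)] (Flatness theorem.) If a convex body $K\subset\R^d$ contains no integer point, then $w(K,\xi)\le d^{5/2}$ for some $\xi\in\Z^d\setminus\{0\}$.
\item[(F2)] (John.) For a convex body $K\subset\R^k$ there are a point $c$ and a nonsingular matrix $L$ with $c+L\mathbb B\subset K\subset c+kL\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. By the Cholesky factorization of $LL^T$, we may take $L$ lower triangular with positive diagonal.
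\item[(F3)] (Minkowski.) For a nonsingular $k\times k$ matrix $L$ there is $\eta\in\Z^k\setminus\{0\}$ with $\|L^T\eta\|_\infty\le|\det L|^{1/k}$.
\end{itemize}

The first proposition allows us to apply these results to unbounded sets.

\begin{pro}\label{exh}
Let $K\subset\R^d$ be convex with nonempty interior and let $\gamma>0$. Suppose that every convex body $K'\subset K$ satisfies $w(K',\xi)\le\gamma$ for some $\xi\in\Z^d\setminus\{0\}$. Then so does $K$. In particular, {\rm (F1)} holds for all convex sets with nonempty interior.
\end{pro}

\noindent{\bf Proof.} Take convex bodies $K_1\subset K_2\subset\cdots$ whose union is the interior of $K$. The sets $\{\xi\in\Z^d\setminus\{0\}:w(K_\nu,\xi)\le\gamma\}$ are nonempty and decreasing, and they are finite because $K_1$ contains a ball. A common element $\xi$ satisfies $w(K,\xi)=w({\rm int}\,K,\xi)\le\gamma$. $\Box$

\medskip
A \emph{$d$-flat} is a set $V=a+W$, where $a\in\Z^p$ and the \emph{direction} $W$ is a $d$-dimensional subspace spanned by integer vectors. Flats are \emph{parallel} if they have the same direction. The \emph{lattice width} of a nonempty set $K\subset V$ is
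$$w_V(K):=\inf\{w(K,\xi):\xi\in\Z^p\setminus W^\perp\}.$$
This is $+\infty$ when $d=0$. We also put $w_V(\emptyset):=0$.

If the columns of $B$ form a basis of the lattice $W\cap\Z^p$, then $y=a+Bs$ defines \emph{lattice coordinates} $s\in\R^d$ on $V$. Such a basis extends to a basis of $\Z^p$, so $B^T$ maps $\Z^p\setminus W^\perp$ onto $\Z^d\setminus\{0\}$. Lattice coordinates therefore preserve integer points and lattice width, and (F1) can be applied inside $V$.

A \emph{parity class} is a coset of $2\Z^p$ in $\Z^p$. Two flats are \emph{congruent} if some parity class meets both. The \emph{midpoint} of $V$ and $V'$ is the Minkowski average $\frac12(V+V')$.

\begin{pro}\label{mid}
{\rm (i)} A $d$-flat meets exactly $2^d$ parity classes, and parallel congruent flats meet the same ones.

{\rm (ii)} The midpoint $V''$ of congruent flats $V,V'$ with directions $W,W'$ is a flat with direction $W+W'$. For every convex set $\Omega\subset\R^p$,
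$$w_{V''}(\Omega\cap V'')\ge\tfrac12\min\{w_V(\Omega\cap V),\,w_{V'}(\Omega\cap V')\}.$$
If $W=W'$, the factor $\frac12$ can be omitted.
\end{pro}

\noindent{\bf Proof.} (i) The columns of $B$ are independent modulo $2$, since they are part of a basis of $\Z^p$. The classes met by $V$ form a coset of their span modulo $2$.

(ii) Choose integer points $a\in V$ and $a'\in V'$ of equal parity. Then $V''=\frac12(a+a')+W+W'$ is a flat. We may assume that $K:=\Omega\cap V$ and $K':=\Omega\cap V'$ are nonempty. Since $\frac12(K+K')\subset\Omega\cap V''$, we have $w(\Omega\cap V'',\xi)\ge\frac12w(K,\xi)+\frac12w(K',\xi)$. A vector $\xi\notin(W+W')^\perp$ lies outside at least one of $W^\perp$ and $W'^\perp$, and outside both if $W=W'$. $\Box$

\medskip
The last proposition is a standard consequence of the separation theorem. It plays the role of the KKT conditions in \cite{WA}, but it needs neither a constraint qualification nor an optimal solution.

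\begin{pro}\label{lin}
Let $h_1,\dots,h_N$ be finite convex functions on a Euclidean space and let $D$ be a nonempty convex set with $\max_ih_i\ge0$ on $D$. Then there are affine functions $\ell_i\le h_i$ with $\max_i\ell_i\ge0$ on $D$. If $\max_ih_i$ attains its minimum over $D$ at $\bar z$, then each $\ell_i$ can be taken to be a subgradient linearization of $h_i$ at $\bar z$.
\end{pro}

\noindent{\bf Proof.} The open convex set $G:=\prod_i\{(z_i,\theta_i):\theta_i>h_i(z_i)\}$ contains no point $((z,0),\dots,(z,0))$ with $z\in D$. Hence there are $(c_i,\lambda_i)$, not all zero, such that
$$\sum_i\big(\lambda_i\theta_i-\langle c_i,z_i\rangle\big)\ge-\sum_i\langle c_i,z\rangle\quad\mbox{on } G,\mbox{ for all } z\in D.$$
It follows that $\lambda_i\ge0$ and that $\beta_i:=\inf(\lambda_ih_i-\langle c_i,\cdot\rangle)$ is finite. If $\lambda_i=0$, then $c_i=0$ and $\beta_i=0$, so some $\lambda_i$ is positive. Put $\ell_i:=(\beta_i+\langle c_i,\cdot\rangle)/\lambda_i$ if $\lambda_i>0$, and let $\ell_i$ be any affine minorant of $h_i$ otherwise. Then $\ell_i\le h_i$ and $\sum_i\lambda_i\ell_i\ge0$ on $D$.

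At a minimizer $\bar z$, the optimality condition gives subgradients $\zeta_i\in\partial h_i(\bar z)$ and convex weights $\lambda_i$, supported on the indices attaining $\max_ih_i(\bar z)$, with $\sum_i\lambda_i\langle\zeta_i,z-\bar z\rangle\ge0$ on $D$. The corresponding linearizations satisfy $\sum_i\lambda_i\ell_i\ge\max_ih_i(\bar z)\ge0$ on $D$. $\Box$

\section{Main Results}

Write $g:=(g_1,\dots,g_m)$, and let $P^y$ denote problem (P) with $y$ fixed. Our only assumption is the constraint qualification of \cite{WA}.

\medskip
Assumption (A1) {\it If $y\in Y$ and $P^y$ is feasible, then $g(\hat x,y)<0$ for some $\hat x\in X$.}
\medskip

For each row $A_i$ of $A$ we append the affine function $A_iy-b_i-\frac12$ to $g$. This preserves (A1) and lets us replace $y\in Y$ by $y\in\Z^p$ in (P).

\medskip
{\bf 3.1. Outline of the method.} The algorithm stores an upper bound $\UBD$ on $v^*$, a finite set $\C_0$ of affine minorants of $f$, and a finite set $\C_1$ of affine minorants of the functions $g_i$. These minorants are the \emph{cuts}. Initially $\UBD=+\infty$, $\C_0=\emptyset$, and $\C_1$ consists of the appended affine functions. The master program is
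\begin{equation}\label{MP}
{\rm (MP)}\ \left\{
\begin{array}{ll}
\mathop{\rm minimize}\limits_{x,\,y,\,\theta} & \theta\\
{\rm subject\ to} & \ell(x,y)\le\theta\quad\forall\ell\in\C_0,\\
& \ell(x,y)<0\quad\forall\ell\in\C_1,\\
& x\in X,\ y\in\Z^p.
\end{array}\right.
\end{equation}
By (A1) and convexity, each feasible point $(x,y)$ of (P) is a limit of points $(x',y)$ with $x'\in X$ and $g(x',y)<0$. Thus, in spite of the strict inequalities,
\begin{equation}\label{relax}
\inf{\rm (MP)}\le v^*.
\end{equation}
The assignments that may still improve on $\UBD$ are the integer points of
$$\Omega:=\big\{y\in\R^p:\ \exists x\in X\mbox{ with }\ell(x,y)<\UBD\ \ \forall\ell\in\C_0\mbox{ and }\ell(x,y)<0\ \ \forall\ell\in\C_1\big\},$$
where $\Omega:=\emptyset$ if $\UBD=-\infty$. This set is open and convex, it shrinks as the algorithm proceeds, and $\Omega\cap\Z^p\subset Y$. For a flat $V$ we abbreviate
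$$w(V):=w_V(\Omega\cap V),$$
always referring to the current $\Omega$. We call $V$ \emph{wide} if $w(V)>4p^5$. The wide $0$-flats are the integer points of $\Omega$, and the aim is to eliminate them all.

Let $V$ be a $d$-flat with lattice coordinates $y=a+Bs$, and let $H$ be an integral $k\times d$ matrix of rank $k$. Denote by $\mathcal M_k$ the set of lower triangular $k\times k$ matrices with positive diagonal and determinant at least $(2p^3)^k$. This set is closed, and it is convex because the geometric mean is concave. We consider the convex subproblem
\begin{equation}\label{sub}
P(V,H)\ \left\{
\begin{array}{ll}
\mathop{\rm minimize} & \max\limits_{0\le j\le k}f(x^j,y^j)\\
{\rm subject\ to} & g(x^j,y^j)\le0,\quad j=0,\dots,k,\\
& x^j\in X,\ \ y^j=a+Bs^j,\ \ s^j\in\R^d,\quad j=0,\dots,k,\\
& M:=H\,[\,s^1-s^0,\dots,s^k-s^0\,]\in\mathcal M_k.
\end{array}\right.
\end{equation}
It asks for the lowest objective level at which the feasible part of $V$, projected by $H$, contains a large simplex. Its \emph{size} is the number $k+1$ of copies of $(x,y)$. For $d=k=0$ the last constraint is absent and \eqref{sub} is the usual subproblem $P^y$.

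Let $D$ be the convex set defined by the last two lines of \eqref{sub}. \emph{Solving} $P(V,H)$ means obtaining the following primal and dual information.

\begin{itemize}
\item[(a)] The optimal value $\tau\in[-\infty,+\infty]$.
\item[(b)] If $\tau>-\infty$: affine minorants $\ell_{0j}\le f$ and $\ell_{ij}\le g_i$ $(j=0,\dots,k)$ such that no point of $D$ satisfies
\begin{equation}\label{cuts}
\ell_{0j}(x^j,y^j)<\tau\quad\mbox{and}\quad\ell_{ij}(x^j,y^j)<0\qquad\mbox{for all } i\ge1\mbox{ and all } j.
\end{equation}
They exist by Proposition \ref{lin}, applied to the functions $g_i(x^j,y^j)$ and, if $\tau$ is finite, $f(x^j,y^j)-\tau$. (An affine minorant of a function of $(x^j,y^j)$ depends only on $(x^j,y^j)$.) When an optimal solution exists, they can be taken to be linearizations at that solution.
\item[(c)] If $\tau<+\infty$: an optimal solution, when there is one, and its matrix $\bar M$. Otherwise, take a minimizing sequence whose matrices $M_\nu$ either converge, or satisfy $\|M_\nu\|\to\infty$ with $M_\nu/\|M_\nu\|$ convergent. Then $\bar M$ is the respective limit. We call the last case \emph{divergent}.
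\end{itemize}

\noindent{\bf Procedure} {\sc Flatten}$(V)$. If $V=\{y\}$, solve $P^y$ and add its cuts to $\C_0$ and $\C_1$. Otherwise put $\Xi:=\Z^d$ and repeat the following two steps while $\Xi\ne\{0\}$.
\begin{enumerate}
\item Let the rows of the $k\times d$ matrix $H$ be a basis of the lattice $\Xi$. Solve $P(V,H)$ and add its cuts to $\C_0$ and $\C_1$. If it is infeasible, leave the loop.
\item Replace $\Xi$ by the lattice generated by $\{H^T\eta:\eta\in E\}$, where
$$E:=\left\{\begin{array}{ll}
\{\eta\in\Z^k:\bar M^T\eta=0\}&\mbox{in the divergent case},\\[2pt]
\{\eta\in\Z^k:\|\bar M^T\eta\|_\infty\le p^{5/2}\}&\mbox{otherwise}.
\end{array}\right.$$
\end{enumerate}
In either case, let $\tau_V$ be the largest optimal value of the subproblems just solved, and put $\UBD:=\min\{\UBD,\tau_V\}$.

\medskip
The lattice $\Xi$ records the directions in which the level sets above $\tau_V$ may still be thin. The following theorem describes the effect of the procedure. Its proof, like those of the later theorems, is in Section 5.

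\begin{them}\label{flat}
For a $d$-flat $V$, the subproblems solved by {\sc Flatten}$(V)$ have total size at most $c_d:=\max\{1,d(d+3)/2\}$. Moreover:

{\rm (i)} $v^*\le\tau_V$. If all these subproblems have optimal solutions, then the convex hull of their points $(x^j,y^j)$ contains a feasible point of {\rm (P)} with objective value at most $\tau_V$.

{\rm (ii)} After the call, $V$ is not wide.
\end{them}

Flattening every flat of a Lenstra-type enumeration would be far too expensive. By convexity, however, flattening one flat also disposes of many others. Call a family $\F$ of $d$-flats \emph{midpoint-closed} if any two congruent members are parallel and have their midpoint in $\F$.

\medskip
\noindent{\bf Procedure} {\sc Sweep}$(\F)$. While $\F$ has a wide member, choose a member $V$ that is the midpoint of the largest number of ordered pairs of congruent wide members, and call {\sc Flatten}$(V)$. The two members of a pair may coincide.

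\begin{them}\label{sweep}
Let $\F$ be a finite, nonempty, midpoint-closed family of $d$-flats. Then {\sc Sweep}$(\F)$ calls {\sc Flatten} at most $1+2^{p-d+1}\ln|\F|$ times.
\end{them}

{\bf 3.2. The algorithm.} We sweep flats in order of decreasing dimension. If no flat of dimension greater than $d$ has large width, then Proposition \ref{mid} shows that the $d$-flats of twice that width form a midpoint-closed family. This doubling of the threshold would lead to families with $2^{O(p^2)}$ members if it were used in all dimensions. We therefore use it only in the lowest $O(\log(2p))$ dimensions (Phase II). In the higher dimensions (Phase I) the factor $2^{-d}$ in Theorem \ref{sweep} pays for many sweeps, and we use a finer measure whose thresholds grow only additively.

Fix the constants
\begin{equation}\label{const}
\begin{array}{c}
\kappa:=80p^7,\qquad t_d:=(2p-d)\kappa\ \ (1\le d\le p),\qquad T:=4p^3\kappa,\qquad\delta:=\kappa/(6p),\\[4pt]
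r:=\min\{p,\lceil6\log_2(2p)\rceil\},\qquad\varphi_d:=2^{r+1-d}\cdot4p^4T\ \ (0\le d\le r+1).
\end{array}
\end{equation}
A \emph{weighting} is a finitely supported function $\alpha:\Z^p\setminus\{0\}\to\R_+$. For $S\subset\R^p$, let $\alpha(S)$ be the total weight of the vectors in $S$. With $\alpha$ we associate the zonotope $Z(\alpha):=\sum_u\alpha(u)[-u,u]$, where $[-u,u]$ is the segment from $-u$ to $u$. A pair $(z,\alpha)$ with $z\in\R^p$ is \emph{admissible} if $z+Z(\alpha)\subset\Omega$. For $t>0$, a subspace $W$ is \emph{$t$-dense} for $\alpha$ if
$$\alpha(W\setminus W')\ge t\,(\dim W-\dim W')\quad\mbox{for every subspace } W'\subset W.$$
Finally, with the minimum taken over all subspaces $W$ of $\R^p$, put
\begin{equation}\label{rho}
\rho_t(\alpha):=\min_W\big\{t\dim W+\alpha(\R^p\setminus W)\big\},\qquad\psi(\alpha):=\rho_T(\alpha)+\sum_{d=1}^p\rho_{t_d}(\alpha).
\end{equation}
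The expression $\rho_t$ is the one in Edmonds' min--max formula for matroid polytopes \cite{Ed}; we prove the few properties that we need. The families to be swept are
\begin{eqnarray*}
\F(\sigma,d)&:=&\big\{d\mbox{-flats } V:\ \mbox{there is an admissible }(z,\alpha)\mbox{ with } z\in V\mbox{ and }\psi(\alpha)\ge\sigma-d\delta\\
&&\phantom{\big\{d\mbox{-flats } V:\ }\mbox{such that the direction of } V\mbox{ is } t_d\mbox{-dense for }\alpha\big\},\\
\G(d)&:=&\big\{d\mbox{-flats } V:\ w(V)>\varphi_d\big\}.
\end{eqnarray*}
Each family is formed from the set $\Omega$ current at the start of its sweep and is kept fixed during that sweep. Forming it requires no access to $f$ or $g$.

\begin{algorithm}[ht]
\caption{(Outer approximation along lattice flats)}
\begin{algorithmic}[1]
\STATE Initialize $\UBD$, $\C_0$ and $\C_1$ as in Subsection 3.1
\STATE \emph{Phase I}
\FOR{$i=1,2,\dots,16p^3(p-r)$}
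\FOR{$d=p,p-1,\dots,r+1$}
\STATE {\sc Sweep}$(\F(\sigma,d))$ with $\sigma:=(p+1)T-i\kappa/4$
\ENDFOR
\ENDFOR
\STATE \emph{Phase II}
\FOR{$d=r,r-1,\dots,0$}
\STATE {\sc Sweep}$(\G(d))$
\ENDFOR
\STATE Return $\UBD$, $\C_0$ and $\C_1$
\end{algorithmic}
\end{algorithm}

\begin{them}\label{fam}
Every family swept by Algorithm 1 is midpoint-closed and has at most $\min\{|Y|,(2p)^{20p}\}$ members. After the last sweep, $\Omega\cap\Z^p=\emptyset$.
\end{them}

Combining the three theorems gives the convergence theorem, in which $Y$ need not be finite.

\begin{them}\label{main}
Let problem {\rm (P)} in \eqref{P} satisfy {\rm (A1)}. Then Algorithm 1 terminates, and the following hold.

{\rm (i)} The total size of the subproblems solved is at most
$$15\cdot2^p\big(1+\min\{\ln|Y|,\ 20\,p\ln(2p)\}\big).$$
The same number therefore bounds the number of subproblems and the number of cuts generated for each of the functions $f,g_1,\dots,g_m$.

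{\rm (ii)} On termination, $\UBD=\inf{\rm (MP)}=v^*$. In particular, $\UBD=+\infty$ exactly when {\rm (P)} is infeasible, and $\UBD=-\infty$ exactly when {\rm (P)} is unbounded.

{\rm (iii)} If $Y$ is finite and {\rm (P)} is feasible, then Theorem \ref{flat}{\rm (i)}, applied to the last call of {\sc Flatten} that lowered $\UBD$, yields an optimal solution of {\rm (P)}.
\end{them}

\noindent{\bf Remark 3.1.} Theorem \ref{main} counts convex subproblems and cuts, and is not a bound on running time. The choice of the next flat depends only on $X$, $\UBD$ and the cuts, but it is more involved than solving one mixed-integer linear program.

A simpler variant is obtained by putting $r:=p$. Phase I then disappears, and the same proof gives the bound $O(p^2\,2^p)$. In this variant the family $\G(d)$ can be listed by Lenstra's branching applied to $\Omega$. Indeed, a flat of dimension greater than $d$ has width at most $\varphi_{d+1}<\varphi_d$, so the members of $\G(d)$ inside it lie in at most $\varphi_{d+1}+1$ parallel flats of one dimension less.

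\medskip
The first example shows that the factor $2^p$ is necessary. It is essentially the example of Hijazi, Bonami and Ouorou \cite{HBO}. In both examples $X$ is a single point.

\medskip
\noindent{\bf Example 3.1.} Let $Y=\{0,1\}^p$, $f=0$ and $g_1(y)=\sum_i(y_i-\frac12)^2-\frac p4+\frac18$. Then $g_1=\frac18$ on $Y$, so (P) is infeasible. At the midpoint of two distinct points of $Y$ we have $g_1\le-\frac18$. An affine minorant of $g_1$ is therefore nonnegative at no more than one point of $Y$, and $2^p$ cuts are needed to make (MP) infeasible. Thus the bound on the number of cuts in Theorem \ref{main} is optimal up to a factor $O(p\log(2p))$.

The same argument, with a slightly smaller concentric ball, shows that $|Y|$ cuts may be needed when $Y$ is any finite subset of a sphere. Hence a bound in terms of $p$ cannot hold for arbitrary discrete sets $Y$.

\medskip
The second example shows that the algorithm of \cite{WA} can fail for infinite $Y$, even if the optimum is attained.

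\medskip
\noindent{\bf Example 3.2.} Let $Y=\Z^2$, $f(y)=y_2$ and $g_1(y)=\frac12\,3^{-y_1}-y_2$. Since $g_1$ vanishes at no integer point, (A1) holds. The optimal value is $1$, attained at $(0,1)$. The linearization of $g_1$ at any point has a negative coefficient of $y_1$, so it is negative at $(k,0)$ for all large $k$. A master program built from finitely many such linearizations thus always has a feasible point with $\theta=0$, and never proves optimality. Our subproblem on the flat $\{y_2=0\}$ is infeasible, and (b) supplies the minorant $-y_2$. The single cut $-y_2<0$ removes all the points $(k,0)$.

\section{Conclusions}

We have studied nonsmooth convex MINLPs whose integer variables range over a rational polyhedron, under the Slater condition of \cite{WA}. For these problems outer approximation can be organized so that finiteness of $Y$ is not needed. The exact optimal value, together with a finite master program having the same value, is obtained from $O(2^p\,p\log(2p))$ convex subproblems. This number is independent of the range of the integer variables, of the number of continuous variables and constraints, and of the data. It remains open whether the factor $p\log(2p)$ can be removed, and whether a similar bound can be reached with one mixed-integer linear program per iteration.

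\section{Appendix: proofs of Theorems \ref{flat}--\ref{main}}

{\it Proof of Theorem \ref{flat}.} If $V=\{y\}$, then $\tau_V$ is the value of $P^y$, which gives (i), and \eqref{cuts} shows that $y\notin\Omega$ after the call. From now on let $d\ge1$. We work in the lattice coordinates $s$.

We first show that Step 2 lowers the rank of $\Xi$, that is, $E$ does not span $\R^k$. In the divergent case this holds because $\bar M\ne0$. In the other cases $\bar M\in\mathcal M_k$. If $k$ independent vectors of $E$ formed the columns of a matrix $N$, then $|\det N|\ge1$, and Hadamard's inequality would give
$$(2p^3)^k\le|\det(\bar M^TN)|\le(\sqrt k\,p^{5/2})^k\le p^{3k},$$
which is false. So $k$ decreases strictly from $d$, and the total size is at most $\sum_{k=1}^d(k+1)=d(d+3)/2$.

(i) We may assume $\tau_V<+\infty$. Then all subproblems were feasible and the loop ended with $\Xi=\{0\}$. Fix a real number $t>\tau_V$ and consider the convex set
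$$K_t:=\{s\in\R^d:\ f(x,a+Bs)\le t\mbox{ and } g(x,a+Bs)\le0\mbox{ for some } x\in X\}.$$
For each subproblem take the minimizing sequence in (c), regarding an optimal solution as a constant sequence. Its points $s^0_\nu,\dots,s^k_\nu$ lie in $K_t$ for large $\nu$. In the first subproblem $k=d$ and these points are affinely independent, so $K_t$ has nonempty interior.

Let $\xi\in\Z^d\setminus\{0\}$. It was removed from $\Xi$ in some execution of Step 2, and there $\xi=H^T\eta$ with $\eta\in\Z^k\setminus E$. With either definition of $E$, we have $\|M_\nu^T\eta\|_\infty>p^{5/2}$ for large $\nu$. The entries of $M_\nu^T\eta$ are $\langle\xi,s^j_\nu-s^0_\nu\rangle$. Hence $w(K_t,\xi)>d^{5/2}$ for every such $\xi$, and $K_t$ contains an integer point by Proposition \ref{exh}. Thus $v^*\le t$ for all $t>\tau_V$.

If all subproblems have optimal solutions, the same argument shows that the convex hull of their points $s^j$ contains an integer point. The corresponding convex combination of the points $(x^j,y^j)$ is feasible for (P) and has value at most $\tau_V$.

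(ii) Consider $\Omega$ after the call. We may assume $\Omega\cap V\ne\emptyset$, so that $\tau_V>-\infty$. Let $P(V,H)$ be a subproblem of the call with value $\tau_V$, where $H$ has $k$ rows. The set
$$K:=\{Hs:\ a+Bs\in\Omega\}\subset\R^k$$
is nonempty, open and convex. Let $K'\subset K$ be a convex body, and take $c$ and $L$ for $K'$ as in (F2). With $e_j$ the unit vectors, the points $c,c+Le_1,\dots,c+Le_k$ have the form $Hs^0,\dots,Hs^k$ with $y^j:=a+Bs^j\in\Omega$. Since $\UBD\le\tau_V$, the definition of $\Omega$ gives points $x^j\in X$ for which \eqref{cuts} holds. By (b) this tuple is not in $D$. Its matrix $M$ equals $L$, so $\det L<(2p^3)^k$.

By (F3) there is $\eta\in\Z^k\setminus\{0\}$ with $\|L^T\eta\|_\infty\le2p^3$, and then
$$w(K',\eta)\le2k\|L^T\eta\|_2\le4k^{3/2}p^3\le4p^5.$$
Proposition \ref{exh} gives $\eta\in\Z^k\setminus\{0\}$ with $w(K,\eta)\le4p^5$. The nonzero integer vector $H^T\eta$ shows that $w(V)\le4p^5$. $\Box$

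\bigskip
{\it Proof of Theorem \ref{sweep}.} Suppose that $\F$ currently has $N\ge1$ wide members. Congruent members are parallel, so by Proposition \ref{mid}(i) the sets of parity classes met by two members are equal or disjoint. Congruence is therefore an equivalence relation on $\F$ with at most $2^{p-d}$ classes. By the Cauchy--Schwarz inequality there are at least $N^2/2^{p-d}$ ordered pairs of congruent wide members. Their midpoints belong to $\F$, and they are wide by Proposition \ref{mid}(ii). Hence the chosen flat $V$ is the midpoint of at least $N/2^{p-d}$ such pairs.

After {\sc Flatten}$(V)$ the flat $V$ is not wide. By Proposition \ref{mid}(ii), each of these pairs then contains a member that is not wide. A member $V'$ can be paired only with its reflection in $V$, so it occurs in at most two of the ordered pairs. Thus at least $N/2^{p-d+1}$ members cease to be wide. Since $\Omega$ shrinks, no member becomes wide again. After $j$ calls at most $|\F|\exp(-j/2^{p-d+1})$ members are wide, and a further call occurs only if this number is at least $1$. $\Box$

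\bigskip
{\it Proof of Theorem \ref{fam}.} Put $\varepsilon:=1/(72p^5)$, and let ${\bf 1}_u$ be the weighting with weight $1$ at $u$ and $0$ elsewhere.

\medskip
\emph{Step 1: properties of weightings.} Since $Z(\lambda\alpha+\lambda'\alpha')=\lambda Z(\alpha)+\lambda'Z(\alpha')$ for $\lambda,\lambda'\ge0$, the admissible pairs form a convex set. For fixed $W$ and $t$, being $t$-dense is also preserved by convex combinations of weightings.

Write $e_t(\alpha,W):=t\dim W+\alpha(\R^p\setminus W)$. For fixed $\alpha$ it takes finitely many values, so the minimum in \eqref{rho} is attained. Comparing a minimizer $W$ with its subspaces shows that $W$ is $t$-dense. A $t$-dense subspace is spanned by vectors of positive weight, and hence by integer vectors.

We shall use the following inequality:
\begin{equation}\label{gain}
e_t(\alpha,U)\ge\rho_t(\alpha)+\kappa\quad\mbox{if } W\mbox{ is }(t+\kappa)\mbox{-dense for }\alpha\mbox{ and the subspace } U\mbox{ does not contain } W.
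\end{equation}
Indeed, $j:=\dim(U+W)-\dim U=\dim W-\dim(W\cap U)\ge1$, and $\alpha((U+W)\setminus U)\ge\alpha(W\setminus U)\ge(t+\kappa)j$. Therefore $e_t(\alpha,U+W)\le e_t(\alpha,U)-\kappa j$.

The functions $\rho_t$ are concave and nondecreasing in $\alpha$, and $0\le\rho_t\le pt$. In particular $\sum_d\rho_{t_d}<2p^3\kappa=T/2$. If $W$ minimizes $e_{t_1}(\alpha,\cdot)$, then $\alpha(\R^p\setminus W)\le\rho_{t_1}(\alpha)<T/2$. Bounding $\rho_T(\alpha)$ by $e_T(\alpha,W)$ we obtain, for such $W$,
\begin{equation}\label{dimW}
\psi(\alpha)<(\dim W+1)\,T.
\end{equation}
Also $0\le\psi\le pT+T/2\le6p^4\kappa=\delta/(2\varepsilon)$. Concavity and monotonicity of $\psi$ now give
\begin{equation}\label{loss}
\psi(\beta)\ge\psi(\alpha)-\delta/2\ \ \mbox{if }\beta\ge(1-\varepsilon)\alpha,\qquad\psi(\beta)\ge\psi(\alpha)-\delta\ \ \mbox{if }\beta\ge(1-2\varepsilon)\alpha.
\end{equation}

Let $\alpha|_W$ be the restriction of $\alpha$ to $W$. For $\xi\in\Z^p$ we have
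\begin{equation}\label{zw}
w(Z(\alpha|_W),\xi)=2\sum_{u\in W}\alpha(u)\,|\langle\xi,u\rangle|\ge2\,\alpha(W\setminus\xi^\perp).
\end{equation}
This yields a rounding property.

\begin{itemize}
\item[(R)] \emph{Let $(z,\alpha)$ be admissible, with $z$ in a flat $V$ of direction $W\ne\{0\}$. Suppose that $\alpha(W\setminus\xi^\perp)\ge p\kappa/2$ for all $\xi\in\Z^p\setminus W^\perp$. Then $(\hat z,(1-\varepsilon)\alpha)$ is admissible for some $\hat z\in V\cap\Z^p$.}
\end{itemize}

To prove (R), note that the hypothesis forces the support of $\alpha|_W$ to span $W$. So $z+\varepsilon Z(\alpha|_W)$ is a convex body in $V$, and by \eqref{zw} its lattice width is at least $\varepsilon p\kappa>p^{5/2}$. By (F1) it contains an integer point $\hat z$, and $\hat z+(1-\varepsilon)Z(\alpha)\subset z+Z(\alpha)\subset\Omega$.

By \eqref{zw}, every member of $\F(\sigma,d)$ has $w(V)\ge2t_d\ge2p\kappa$ and is wide. The members of $\G(d)$ are wide as well. Both kinds of family can only lose members when $\Omega$ shrinks. Consequently, \emph{once a family has been swept, the same family formed from any later $\Omega$ is empty.}

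\medskip
\emph{Step 2: Phase I.} Consider the statement
$$\mbox{every admissible pair }(z,\alpha)\mbox{ with } z\in\Z^p\mbox{ has }\psi(\alpha)<\sigma.\eqno({\rm I}_\sigma)$$
Once true, it stays true. It holds for $\sigma=(p+1)T$ by \eqref{dimW}. Let $\sigma\ge(r+1)T$ be one of the values used in Phase I, and assume $({\rm I}_{\sigma+\kappa/4})$. We show that the families $\F(\sigma,d)$ have the asserted properties, and that $({\rm I}_\sigma)$ holds after they have been swept. We argue by downward induction on $d$. By Theorem \ref{sweep} the earlier sweeps have ended, so $\F(\sigma,d')=\emptyset$ for all $d'>d$ when $\F(\sigma,d)$ is formed.

\smallskip
\emph{The family is midpoint-closed.} Let $V,V'\in\F(\sigma,d)$ be congruent. Let $W,W'$ be their directions, and let $(z,\alpha)$, $(z',\alpha')$ be admissible pairs as in the definition of the family. Their average $(z'',\alpha'')$ is admissible, $z''$ lies in the midpoint $V''$, and $\psi(\alpha'')\ge\sigma-d\delta$. If $W=W'$, this pair shows that $V''\in\F(\sigma,d)$.

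Suppose that $W\ne W'$. Then $d<p$. Put $t:=t_{d+1}=t_d-\kappa$ and let $U$ minimize $e_t(\alpha'',\cdot)$. There are two cases.

If $U\supset W+W'$, then $d':=\dim U>d$. The subspace $U$ is $t$-dense for $\alpha''$, hence $t_{d'}$-dense. The set $z''+U$ contains the flat $V''$, so it is a $d'$-flat. Since $\psi(\alpha'')\ge\sigma-d'\delta$, it belongs to $\F(\sigma,d')$, a contradiction.

Otherwise we may assume that $U$ does not contain $W$. By \eqref{gain},
$$\rho_t(\alpha'')=\tfrac12e_t(\alpha,U)+\tfrac12e_t(\alpha',U)\ge\tfrac12\rho_t(\alpha)+\tfrac12\rho_t(\alpha')+\kappa/2.$$
The other terms of $\psi$ are concave, so $\psi(\alpha'')\ge\sigma-d\delta+\kappa/2$. A vector $\xi\notin(W+W')^\perp$ lies outside $W^\perp$ or outside $W'^\perp$, so $\alpha''((W+W')\setminus\xi^\perp)\ge t_d/2\ge p\kappa/2$. By (R) there is an admissible pair $(\hat z,(1-\varepsilon)\alpha'')$ with $\hat z\in V''\cap\Z^p$. By \eqref{loss},
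$$\psi((1-\varepsilon)\alpha'')\ge\sigma+\frac\kappa2-p\delta-\frac\delta2\ge\sigma+\frac\kappa2-\frac\kappa6-\frac\kappa{12}=\sigma+\frac\kappa4.$$
This contradicts $({\rm I}_{\sigma+\kappa/4})$. Hence $W=W'$.

\smallskip
\emph{The family is small.} For each member $V$, with admissible pair $(z,\alpha)$, use (R) to choose $\hat z\in V\cap\Z^p$ such that $(\hat z,(1-\varepsilon)\alpha)$ is admissible. In particular $\hat z\in\Omega\cap\Z^p\subset Y$. Put
$$q:=4p\kappa/\varepsilon=23040\,p^{13}\le(2p)^{20}.$$
It suffices to show that the points chosen for distinct members are distinct modulo $q$.

Suppose that $V\ne V'$ and $\hat z'-\hat z=qu$ with $u\in\Z^p$. Since $q$ is even, $V$ and $V'$ are congruent, so they have a common direction $W$. Then $u\notin W$ and $d<p$. Put $z^*:=\frac12(\hat z+\hat z')\in\Z^p$ and $\alpha'':=\frac12(\alpha+\alpha')$. The pair $(z^*,(1-\varepsilon)\alpha'')$ is admissible by convexity. The pair $(z^*,\frac q2{\bf 1}_u)$ is admissible because $\Omega$ contains the segment from $\hat z$ to $\hat z'$. Combining them with weights $1-\varepsilon$ and $\varepsilon$ shows that $(z^*,\alpha^*)$ is admissible, where
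$$\alpha^*:=(1-\varepsilon)^2\alpha''+2p\kappa\,{\bf 1}_u.$$
By \eqref{loss}, $\psi(\alpha^*)\ge\sigma-(d+1)\delta$.

We claim that $W^*:=W+\R u$ is $t_{d+1}$-dense for $\alpha^*$. The subspace $W$ is $t_{d+1}$-dense for $\alpha^*$, because $(1-2\varepsilon)t_d\ge t_d-\kappa$. Let $U\subset W^*$ have codimension $j$ in $W^*$. If $u\in U$, then $W\cap U$ has codimension $j$ in $W$, and $\alpha^*(W^*\setminus U)\ge jt_{d+1}$. If $u\notin U$, then $W\cap U$ has codimension at least $j-1$ in $W$, and
$$\alpha^*(W^*\setminus U)\ge(j-1)t_{d+1}+2p\kappa\ge jt_{d+1}.$$
This proves the claim. Thus $z^*+W^*\in\F(\sigma,d+1)$, a contradiction.

\smallskip
\emph{The statement $({\rm I}_\sigma)$ holds after these sweeps.} Otherwise there is an admissible pair $(z,\alpha)$ with $z\in\Z^p$ and $\psi(\alpha)\ge\sigma\ge(r+1)T$. Let $W$ minimize $e_{t_1}(\alpha,\cdot)$. By \eqref{dimW}, $d:=\dim W>r$. Since $W$ is $t_1$-dense and $t_1\ge t_d$, we get $z+W\in\F(\sigma,d)$, although this family is empty.

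The last value of $\sigma$ in Phase I is $(r+1)T$. Hence $({\rm I}_{(r+1)T})$ holds when Phase II begins. If $r=p$, it holds from the start.

\medskip
\emph{Step 3: when Phase II begins, every flat of dimension $d>r$ has $w(V)\le\varphi_{r+1}$.} Suppose that $w(V)>\varphi_{r+1}=4p^4T\ge4dT\cdot d^{5/2}$. Identify $V$ with $\R^d$ by lattice coordinates. For each $c\in\Z^d$, the set $((\Omega\cap V)-c)/(4dT)$ has lattice width greater than $d^{5/2}$, so it contains an integer point by Proposition \ref{exh}. Hence $\Omega\cap V$ contains integer points $a_0,\dots,a_d$ with
$$a_0\equiv0,\qquad a_i\equiv2dT\,e_i\pmod{4dT}\quad(i=1,\dots,d).$$
The integer vectors $u_i:=(a_i-a_0)/(2dT)$ satisfy $u_i\equiv e_i\pmod2$, so they are linearly independent.

Returning to the coordinates of $\R^p$, put $z:=a_0+T\sum_iu_i\in\Z^p$ and $\alpha:=T\sum_i{\bf 1}_{u_i}$. Then
$$z+Z(\alpha)=\Big\{a_0+\sum_i\lambda_i(a_i-a_0):\ 0\le\lambda_i\le\tfrac1d\Big\}\subset{\rm conv}\{a_0,\dots,a_d\}\subset\Omega.$$
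A subspace $W$ contains at most $\dim W$ of the vectors $u_i$. Therefore $\psi(\alpha)\ge\rho_T(\alpha)\ge dT\ge(r+1)T$, contradicting $({\rm I}_{(r+1)T})$.

\medskip
\emph{Step 4: Phase II.} We show by downward induction on $d$ that, when $\G(d)$ is formed,
\begin{equation}\label{inv}
w(V)\le\varphi_{d+1}=\varphi_d/2\quad\mbox{for every flat } V\mbox{ of dimension greater than } d,
\end{equation}
and that $\G(d)$ has the asserted properties. For $d=r$, \eqref{inv} is Step 3.

Assume \eqref{inv} and let $V,V'\in\G(d)$ be congruent. If they were not parallel, then by Proposition \ref{mid}(ii) their midpoint would be a flat of dimension greater than $d$ and width greater than $\varphi_d/2$. So they are parallel, and the same proposition shows that their midpoint lies in $\G(d)$.

Every member of $\G(d)$ contains a point of $\Omega\cap\Z^p\subset Y$. This is clear for $d=0$ and follows from Proposition \ref{exh} for $d\ge1$. Choose one such point in each member. Suppose that the points $a,a'$ chosen in distinct members $V,V'$ agree modulo the even integer $\varphi_d$. Then $V$ and $V'$ are congruent, so they have a common direction $W$, and $a'-a\notin W$. Consider the $(d+1)$-flat $V^*:=a+W+\R(a'-a)$ and a vector $\xi\in\Z^p$ not orthogonal to its direction. If $\xi\notin W^\perp$, then $w(\Omega\cap V^*,\xi)\ge w(V)>\varphi_d$. If $\xi\in W^\perp$, then $\langle\xi,a'-a\rangle$ is a nonzero multiple of $\varphi_d$. Hence $w(V^*)\ge\varphi_d$, contradicting \eqref{inv}.

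It follows that $|\G(d)|\le\min\{|Y|,\varphi_d^{\,p}\}$. Since $2^r\le2(2p)^6$, we have
$$\varphi_d\le\varphi_0=2^{r+1}\cdot1280\,p^{14}\le327680\,p^{20}\le(2p)^{20}.$$
By Theorem \ref{sweep} the sweep ends. Afterwards every $d$-flat has $w(V)\le\varphi_d$. For $d\ge1$ this gives \eqref{inv} with $d-1$ in place of $d$. For $d=0$ it says that $\Omega\cap\Z^p=\emptyset$. $\Box$

\bigskip
{\it Proof of Theorem \ref{main}.} (i) Let $\Lambda$ be as in \eqref{bound}. By Theorems \ref{sweep} and \ref{fam}, each sweep of $d$-flats makes at most $2^{p-d+1}\Lambda$ calls of {\sc Flatten}, so the algorithm terminates. By Theorem \ref{flat}, each call has total size at most $c_d\le2p^2$.

Phase I is empty if $r=p$. Otherwise $2^r\ge64p^6$, and its total size is at most
$$16p^4\sum_{d>r}2^{p-d+1}\Lambda\cdot2p^2\le64p^6\,2^{p-r}\Lambda\le2^p\Lambda.$$
Since $\sum_{d\ge1}d\,2^{-d}=2$ and $\sum_{d\ge1}d^22^{-d}=6$, the total size of Phase II is at most
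$$2^{p+1}\Lambda\Big(1+\sum_{d\ge1}2^{-d}\,\frac{d(d+3)}2\Big)=14\cdot2^p\Lambda.$$
The sum is at most $15\cdot2^p\Lambda$. A subproblem of size $k+1$ generates at most $k+1$ cuts for each function.

(ii) Theorem \ref{flat}(i) gives $v^*\le\UBD$ at all times. On termination $\Omega\cap\Z^p=\emptyset$ by Theorem \ref{fam}, so (MP) has no feasible point with $\theta<\UBD$. Together with \eqref{relax}, this gives
$$\UBD\le\inf{\rm (MP)}\le v^*\le\UBD.$$

(iii) If $Y$ is finite, the rational cone $\{u:Au\le0\}$ is $\{0\}$, since otherwise the nonempty set $Y$ would contain infinitely many points along an integer direction. The appended constraints then make the feasible set of every subproblem compact, so every feasible subproblem has an optimal solution. The last call that lowered $\UBD$ has $\tau_V=v^*<+\infty$, and hence all its subproblems are feasible. The feasible point provided by Theorem \ref{flat}(i) has value at most $v^*$ and is therefore optimal. $\Box$

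\end{document}
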